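\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\T}{\mathcal T}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}

\title{The Ridge Path Estimator for Instruments of Arbitrary Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper derives the joint limit distribution of a ridge instrumental variables estimator and its tuning parameter, chosen on a test sample, with no condition on the first stage or the prior. Identification may be strong, nearly weak, weak or absent, and may differ across directions. Every limit is a projection onto a random chain of at most $k$ arcs, where $k$ is the number of regressors, and even the order of magnitude of the tuning parameter can remain random. Given third moments, a Gaussian approximation holds uniformly over all parameters at the optimal rate $n^{-1/2}$, both for the test sample rule and for $K$-fold cross-validation. With $m$ instruments and smooth light-tailed errors, the test sample rule has moments exactly of the orders below $2m-k+1$. The threshold for two-stage least squares is $m-k+1$.
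\end{abstract}

\section{Introduction}

This paper derives the asymptotic distribution of the ridge path estimator in the linear instrumental variables (IV) model, for instruments of any strength and a prior at any location. The estimator is due to Sengupta and Sowell (2019). A ridge penalty traces a path from the two-stage least squares (2SLS) estimate of a training sample to a prior, and a test sample picks a point on the path. Their main theorem represents the limit as the projection of a normal vector onto a fixed cone. It needs strong instruments, homoskedastic errors, and a fixed prior different from the true coefficient. They leave open the cases of weak instruments, nearly weak instruments and $K$-fold cross-validation. The first two are central, because the estimator is meant for samples in which some coefficients are poorly determined.

Their theorem is improved here in three ways. First, the conditions on the first stage and the prior are removed, and heteroskedasticity is allowed. Theorem 1 gives the limit along every sequence of parameters, after passing to a subsequence. The fixed cone is replaced by a random chain of arcs, one for each order of magnitude that the tuning parameter can take. The theorem also covers cross-validation when no direction is weakly identified.

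Second, the approximation error is bounded. Theorem 2 gives a Gaussian approximation at the optimal rate, uniformly in all parameters. It applies to cross-validation at every instrument strength. Theorem 3 gives a closed form, with an error bound, on a region that contains the setting of Sengupta and Sowell.

Third, the moments are characterized. Convergence in distribution says nothing about mean squared error (MSE), which is the reason for using the estimator. Theorem 4 finds the exact order at which moments cease to exist and shows that the lower moments converge.

The closest earlier work is Sengupta and Sowell (2019), which applies the boundary theory of Andrews (2002), together with its sequels, Sengupta and Sowell (2020) and Sowell and Sengupta (2021). To my knowledge all three assume strong identification. D{\ae}hlen, Hjort and Hob{\ae}k Haff (2026) obtain limit distributions for general tuned estimators, including boundary cases, under a fixed data distribution and a nonsingular Jacobian. Knight and Fu (2000) and Montiel Olea et al.\ (2026) study ridge regression with coefficients local to the prior and a scaled penalty that has a nonrandom limit. Rajkumar (2019) studies ridge IV with a weak instrument and a deterministic penalty. Gaussian limits of data-splitting criteria appear in Hirano and Wright (2017) for forecast selection and in Choudhury and Das (2025) for the Lasso.

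Several of the ideas used below are standard. Weak and nearly weak sequences are those of Staiger and Stock (1997) and Antoine and Renault (2009). Normalizing by singular values and passing to subsequences follows Andrews and Guggenberger (2017). Almost sure uniqueness of nonconvex minimizers is studied in general by Cox (2020), although a direct argument is given here. The published inequalities used in the proofs are stated in Appendix A.

Section 2 defines the estimators and a normalization that suits every first stage. Section 3 gives the distribution theory. Section 4 treats moments and MSE, and Section 5 concludes.

\section{Ridge Path Estimator for the Linear IV Model}

For $i=1,\dots,n$ let
\[
y_i=x_i'\beta_0+\varepsilon_i,\qquad x_i=\Gamma'z_i+u_i,
\]
with $x_i\in\mathbb R^k$, $z_i\in\mathbb R^m$ and $m\ge k$. The prior is $\beta^p$ and its error is $b=\beta^p-\beta_0$. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. For a set $J$ of $n_J$ observations define
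\[
Q_J(\beta)=\frac1{n_J}(Y_J-X_J\beta)'P_{Z_J}(Y_J-X_J\beta),\qquad
\hat\beta_J(\alpha)=\argmin_\beta\ Q_J(\beta)+\alpha|\beta-\beta^p|^2,
\]
where $P_{Z_J}$ projects onto the columns of $Z_J$. The path is extended to $\alpha\in[0,\infty]$ by continuity. Thus $\hat\beta_J(\infty)=\beta^p$, and $\hat\beta_J(0)$ is the minimizer of $Q_J$ nearest to $\beta^p$.

Two tuning rules are considered. In each, $\hat\alpha$ is the smallest minimizer over $[0,\infty]$.
\begin{itemize}
\item \emph{Test sample rule} (Sengupta and Sowell, 2019). Fold 1 is the first $[\tau n]$ observations and fold 2 is the rest. Here $\hat\alpha$ minimizes $Q_2(\hat\beta_1(\alpha))$ and $\hat\beta=\hat\beta_1(\hat\alpha)$. Put $\tau_1=\tau$ and $\tau_2=1-\tau$.
\item \emph{Cross-validation.} There are $K\ge2$ folds whose sizes differ by at most one, and $-j$ denotes the complement of fold $j$. Here $\hat\alpha$ minimizes $\sum_jQ_j(\hat\beta_{-j}(\alpha))$, and $\hat\beta=\hat\beta_{\rm all}(\hat\alpha)$ uses the full sample. Put $\tau_j=1/K$.
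\end{itemize}

The estimators do not change under nonsingular linear maps of $z_i$, so normalize $E[z_iz_i']=I_m$. Put
\[
\Pi=\sqrt n\,\Gamma,\qquad R_J=\frac1{n_J}\sum_{i\in J}z_iz_i',\qquad (e_J,V_J)=\frac{\sqrt n}{n_J}\sum_{i\in J}z_i(\varepsilon_i,u_i').
\]
With $R_J^+$ the Moore--Penrose inverse,
\begin{equation}\label{Q}
nQ_J(\beta)=\big|(R_J^+)^{1/2}\{e_J-(R_J\Pi+V_J)(\beta-\beta_0)\}\big|^2 .
\end{equation}
For a union of folds, $(R_J,e_J,V_J)$ is the size-weighted average over those folds.

To treat all first stages together, choose a $k\times k$ matrix $D$ with
\[
D'D=I_k+\Pi'\Pi,\qquad DD'=\diag(d_1^2,\dots,d_k^2),
\]
as the spectral decomposition of $I_k+\Pi'\Pi$ allows. The number $d_l\ge1$ measures identification in direction $l$. It has order $\sqrt n$ in a strong direction and is bounded in a weak or unidentified one. Define
\[
h=D(\beta-\beta_0),\qquad \mu=Db,\qquad \nu_{nl}=\frac{\mu_l}{1+|\mu_l|},\qquad s_l=\frac{d_l^2}{1+|\mu_l|},\qquad t_l=\frac{n\alpha}{s_l}.
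\]
The penalty becomes
\[
n\alpha|\beta-\beta^p|^2=n\alpha\sum_l\frac{(h_l-\mu_l)^2}{d_l^2}
=\sum_lt_l\{(1-|\nu_{nl}|)h_l^2-2\nu_{nl}h_l\}+\text{constant}.
\]
So $s_l$ is the order of $n\alpha$ at which the penalty starts to act on direction $l$.

Suppose $R_J$ is nonsingular and $\hat G_J=(R_J\Pi+V_J)D^{-1}$ has full column rank. Put $\hat M_J=\hat G_J'R_J^{-1}\hat G_J$ and $\hat g_J=\hat G_J'R_J^{-1}e_J$. The first order conditions give $D(\hat\beta_J(\alpha)-\beta_0)=h(t;\nu_n,\hat M_J,\hat g_J)$, where
\begin{equation}\label{path}
\begin{gathered}
h(t;\nu,M,g)=(HM+I_k-H)^{-1}(Hg+v),\\
H=\diag(H_1,\dots,H_k),\qquad H_l=\frac1{1+(1-|\nu_l|)t_l},\qquad v_l=\nu_lt_lH_l .
\end{gathered}
\end{equation}
If $t_l=\infty$ and $|\nu_l|<1$, read $H_l=0$ and $v_l=\nu_l/(1-|\nu_l|)$, which fixes coordinate $l$ at the prior. If $t_l=\infty$ and $|\nu_l|=1$ for some $l$, set $h=\infty$. This last case occurs only in the limit.

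\section{Asymptotic Behavior}

The following conditions hold throughout, with $B$ a finite constant.

\begin{assumption}
The vectors $(z_i,\varepsilon_i,u_i)$ are iid with a law that does not depend on $n$. Also $E[z_iz_i']=I_m$ and $E|z_i|^4\le B$.
\end{assumption}

\begin{assumption}
$E[(\varepsilon_i,u_i')\mid z_i]=0$. The vector $w_i={\rm vec}\{z_i(\varepsilon_i,u_i')\}$ has covariance $\Omega\succeq I/B$, and $E\|E[w_iw_i'\mid z_i]\|^2\le B$.
\end{assumption}

\begin{assumption}
The numbers $m$, $k$, $K$ and $\tau\in(0,1)$ are fixed, and no fold is empty. The parameters $\Gamma$, $\beta_0$ and $\beta^p$ are unrestricted and may change with $n$.
\end{assumption}

The assumptions of Sengupta and Sowell imply these. Write $\Omega_\varepsilon=E[\varepsilon_i^2z_iz_i']$.

Call a sequence of parameters \emph{regular} if the following limits exist:
\[
G_n\equiv\Pi D^{-1}\to G,\qquad D^{-1}\to\Delta,\qquad \nu_n\to\nu,\qquad s_l/s_{l'}\to\rho_{ll'}\in[0,\infty].
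\]
All these quantities range over compact sets, so every sequence has a regular subsequence. The limits satisfy $G'G+\Delta'\Delta=I_k$. The case $\Delta=0$ means that every direction is strong or nearly weak.

The vector $t$ ranges over $\T_n=\{(a/s_1,\dots,a/s_k):a\in[0,\infty]\}$. With $\rho_l=(\rho_{l1},\dots,\rho_{lk})$, let $\bar\T$ be the closure in the compact space $[0,\infty]^k$ of
\[
\bigcup_{l=1}^k\{c\rho_l:0<c<\infty\},
\]
and let $\T=\{t\in\bar\T:t_l<\infty\text{ whenever }|\nu_l|=1\}$. This is a chain of at most $k$ arcs, and it is the limiting parameter space for the tuning parameter.

Let ${\rm vec}(e_j^*,V_j^*)\sim N(0,\Omega/\tau_j)$ be independent across folds and independent of the data. For a union $J$ of folds let $(e_J^*,V_J^*)$ be their average with weights proportional to $\tau_j$. Put
\[
G_J=G+V_J^*\Delta,\qquad h_J(t)=h(t;\nu,G_J'G_J,G_J'e_J^*).
\]
The limiting tuning criterion is
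\[
F(t)=|e_2^*-G_2h_1(t)|^2\qquad\text{or}\qquad F(t)=\sum_j|e_j^*-G_jh_{-j}(t)|^2
\]
for the test sample rule and for cross-validation, respectively. It need not be convex. The first result shows that it still determines the tuning parameter.

\begin{lemma}
Along a regular sequence the following hold.
\begin{enumerate}
\item $\T_n\to\bar\T$ in Hausdorff distance. The set $\bar\T$ contains $0$ and is totally ordered coordinatewise. A point $t\in\bar\T$ with $0<t_l<\infty$ equals $t_l\rho_l$.
\item Every $G_J$ has full column rank almost surely.
\item For the test sample rule, $F$ almost surely has a unique minimizer $t^\infty$ on $\T$. Every nonempty relatively open subset of $\T$ contains $t^\infty$ with positive probability.
\item For cross-validation with $\Delta=0$, $F$ almost surely has a unique minimizer $t^\infty$ on $\T$.
\end{enumerate}
\end{lemma}

All proofs are in the appendix. Let $h^\infty=h_1(t^\infty)$ for the test sample rule and $h^\infty=h_{\rm all}(t^\infty)$ for cross-validation.

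\begin{theorem}
For the test sample rule, along every regular sequence,
\[
\Big(D(\hat\beta-\beta_0),\ \frac{n\hat\alpha}{s_1},\dots,\frac{n\hat\alpha}{s_k}\Big)\ \to_d\ (h^\infty,t^\infty)\qquad\text{in }\mathbb R^k\times[0,\infty]^k .
\]
The same holds for cross-validation along every regular sequence with $\Delta=0$.
\end{theorem}

For the test sample rule the theorem lists all possible limits. In particular, $D(\hat\beta-\beta_0)=O_p(1)$ uniformly in $(\Gamma,\beta_0,\beta^p)$. The limit $h^\infty$ is the projection of the test sample's limiting 2SLS estimate onto the random curve $h_1(\T)$, in the metric $G_2'G_2$. Three cases show how this differs from the strong instrument theory, where $\sqrt n\hat\alpha$ has a nondegenerate limit.

\begin{enumerate}
\item \emph{Weak or irrelevant instruments.} Let $\Pi$ converge, possibly to zero, and fix $b$. Then every $s_l$ has order one, and $n\hat\alpha$ has a limit with support $[0,\infty]$.
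\item \emph{An accurate prior.} Fix $\Gamma$ of full rank and let $\sqrt n\,b$ converge, possibly to zero. Then every $s_l$ has order $n$, and $\hat\alpha$ itself has a limit with support $[0,\infty]$.
\item \emph{One strong and one weak direction.} Let $k=2$ and $\Gamma'\Gamma=\diag(c_1,c_2/n)$ with $c_1>0$, and fix $b$ with $b_1\ne0$. Then $s_1$ has order $\sqrt n$, $s_2$ has order one, and
\begin{equation}\label{two}
\T=\big(\{0\}\times[0,\infty]\big)\cup\big([0,\infty)\times\{\infty\}\big).
\end{equation}
By Lemma 1, $\hat\alpha$ has order $n^{-1}$ with positive limiting probability and order $n^{-1/2}$ with positive limiting probability. On the second event the weakly identified coefficient is estimated, in the limit, by its prior.
\end{enumerate}

The next result needs neither subsequences nor a unique minimizer. Let $(\beta^*,\alpha^*)$ be the estimates computed from (\ref{Q}) when each $(e_j,V_j)$ is replaced by $(e_j^*,V_j^*)$ and the observed matrices $R_j$ are kept. For given parameters their law depends on the errors only through $\Omega$, and it can be simulated.

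Say that a set has \emph{complexity} $L$ if it is a Boolean combination of at most $L$ polynomial inequalities of degree at most $L$. Let $\mathcal S_L$ contain the subsets of $\mathbb R^k\times[0,\infty]$ whose parts with $\alpha<\infty$ and with $\alpha=\infty$ each have complexity $L$. The class is invariant under invertible affine maps of $\beta$ and rescalings of $\alpha$. For $L$ large enough it contains all rectangles, all ellipsoids and the event $\{\alpha=0\}$. Put
\[
\ell_n=n^{-1/2}+E\big[|w_i|^2\min(1,|w_i|/\sqrt n)\big].
\]
Then $\ell_n\to0$, and $\ell_n=O(n^{-1/2})$ if $E|w_i|^3<\infty$. Below, constants $C$ depend only on $m$, $k$, $B$, $L$ and $\tau$ or $K$.

\begin{theorem}
For either rule there is a function $\eta_n(Z)$ of the instruments with $E\eta_n(Z)\le C\ell_n$ such that, almost surely,
\[
\sup_{\Gamma,\beta_0,\beta^p}\ \sup_{S\in\mathcal S_L}\Big|\Pr\{(\hat\beta,\hat\alpha)\in S\mid Z\}-\Pr\{(\beta^*,\alpha^*)\in S\mid Z\}\Big|\le\eta_n(Z).
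\]
\end{theorem}

When no direction is weak and the prior is far enough from $\beta_0$, the curve straightens into a half-line. For $b\ne0$ define
\[
p=\Big(\frac{\mu_1}{d_1^2},\dots,\frac{\mu_k}{d_k^2}\Big)',\qquad \bar p=\frac p{|p|},\qquad d_*=\min_ld_l,\qquad \gamma_n=\frac1{d_*}+\frac1{d_*^2|p|}.
\]
Let $\xi_j=G_n'e_j^*\sim N(0,G_n'\Omega_\varepsilon G_n/\tau_j)$, $\zeta=\bar p'(\xi_2-\xi_1)$ and $\zeta_+=\max(\zeta,0)$.

\begin{theorem}
For the test sample rule and all parameters with $b\ne0$,
\[
\sup_{S\in\mathcal S_L}\Big|\Pr\big\{(D(\hat\beta-\beta_0),\,n|p|\hat\alpha)\in S\big\}-\Pr\big\{(\xi_1+\zeta_+\bar p,\ \zeta_+)\in S\big\}\Big|\le C(\ell_n+\gamma_n).
\]
In particular, $|\Pr(\hat\alpha=0)-\frac12|\le C(\ell_n+\gamma_n)$. For this rule the order $n^{-1/2}$ cannot be improved, here or in Theorem 2, even with bounded errors and a strong instrument.
\end{theorem}

\begin{corollary}
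For cross-validation along a regular sequence with $\gamma_n\to0$, $n|p|\hat\alpha\to_p0$ and $D(\hat\beta-\beta_0)\to_dN(0,G'\Omega_\varepsilon G)$, which is the limit of full sample 2SLS.
\end{corollary}

In the setting of Sengupta and Sowell, $|p|$ and $\gamma_n$ have order $n^{-1/2}$. Theorem 3 then gives their rate for $\hat\alpha$ and their mass of one half at zero, with an error bound. The formula for $\hat\beta$ differs from theirs. Their theorem is stated for the minimizer of an identity-weighted GMM criterion. When $\alpha\ge0$ binds, that minimizer spreads the unsatisfied first order condition over the other equations, whereas the ridge path estimator equals training sample 2SLS.

Theorem 3 also reaches nearly weak instruments. For bounded $\Gamma$ and fixed $b\ne0$ we have $|p|\ge|b|/\max_ld_l$, so $\gamma_n\to0$ whenever $d_*/n^{1/4}\to\infty$. The exponent $1/4$ cannot be lowered. Take $k=2$, $b=(1,0)'$ and $D$ diagonal, with $d_1$ of order $\sqrt n$, $d_2\to\infty$ and $d_2=o(n^{1/4})$. Then $\T$ is again (\ref{two}) and $\nu_2=0$. So the second coordinate of $h^\infty$ has an atom at zero, while $\xi_1+\zeta_+\bar p$ has a limit with a density.

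\section{Small Sample Properties}

This section concerns the test sample rule. With normal errors, 2SLS has moments exactly of the orders below $m-k+1$ (Kinal, 1980). The ridge path estimator equals training sample 2SLS with substantial probability, so it might be expected to have the same tails. In fact its tails are much lighter. Apart from large errors, an extreme estimate requires the two samples' first stages to be nearly singular in the same direction.

\begin{assumption}
Given $z_i$, the vector $u_i$ has a density bounded by $B$, and $E[|(\varepsilon_i,u_i')|^r\mid z_i]\le B_r<\infty$ for every $r>0$.
\end{assumption}

Let $q=2m-k+1$ and $\kappa=\max_{j=1,2}\max(\|R_j\|,\|R_j^{-1}\|)$, with $\kappa=\infty$ if some $R_j$ is singular.

\begin{theorem}
Under Assumptions 1--4 the following hold.
\begin{enumerate}
\item For $0<r<q$ there is a constant $C_r$, not depending on $n$, $\Gamma$, $\beta_0$ or $\beta^p$, such that
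\[
E\big[|D(\hat\beta-\beta_0)|^r\mid Z\big]\le C_r\,\kappa^{3r/2}(1+|b|)^r .
\]
\item Suppose $(\varepsilon_i,u_i)$ has a positive continuous density given $z_i$. Then for all $n$, $\Gamma$, $\beta_0$ and $\beta^p$, on $\{\kappa<\infty\}$,
\[
\liminf_{c\to\infty}c^q\Pr(|\hat\beta|>c\mid Z)>0,\qquad\text{and so}\qquad E[|\hat\beta|^q\mid Z]=\infty .
\]
\item Along a regular sequence with $b$ bounded, the moments of order $r<q$ of $D(\hat\beta-\beta_0)1\{\kappa\le2\}$ converge to those of $h^\infty$. The indicator can be dropped if $\limsup_nE\kappa^{3q/2}<\infty$, as holds for $z_i\sim N(0,I_m)$.
\end{enumerate}
\end{theorem}

Unless $m=k=1$, the estimator therefore has finite MSE given $Z$ whenever $\kappa<\infty$, even with irrelevant instruments. The simulations of Sengupta and Sowell use $m=3$, $k=2$ and normal errors. In that design 2SLS has infinite MSE, while the ridge path estimator has conditional moments of every order below five.

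The limiting MSE can also be computed. Suppose $\Omega_\varepsilon=\sigma^2I_m$, and fix $b\ne0$ and $\Gamma$ of full rank. The component of $\xi_1+\zeta_+\bar p$ along $\bar p$ is $\max(\bar p'\xi_1,\bar p'\xi_2)$. By symmetry its second moment is the average of the two variances, which tends to $\sigma^2/\{2\tau(1-\tau)\}$. In the limit the orthogonal components are independent of it, with mean zero and variance $\sigma^2/\tau$. With $\Sigma=(\Gamma'\Gamma)^{-1}$, the second moment matrix of $\sqrt n(\hat\beta-\beta_0)$ thus converges, in the sense of part 3, to
\begin{equation}\label{mse}
\sigma^2\left\{\frac\Sigma\tau+\frac{2\tau-1}{2\tau(1-\tau)}\,\frac{\Sigma bb'\Sigma}{b'\Sigma b}\right\}.
\end{equation}
For every $\tau$ this exceeds the asymptotic variance $\sigma^2\Sigma$ of 2SLS. Table 1 compares (\ref{mse}) with their published simulations.

\begin{table}[ht]
\centering
\caption{Total MSE at $n=500$, with $\tau=0.7$, $\sigma=1$, $\Gamma'\Gamma=\diag(2,\delta^2)$ and $b=(1,1)'/\sqrt2$.}
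\medskip
\begin{tabular}{|l|c|c|c|}\hline
 & $\delta=0.25$ & $\delta=0.5$ & $\delta=1$\\\hline
Trace of (\ref{mse}) divided by $n$ & 0.077 & 0.020 & 0.006\\
Sengupta and Sowell (2019, Table 1) & 0.079 & 0.020 & 0.006\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

This paper determines the limit of the ridge path estimator for every strength of identification and every prior. The projection onto a cone found under strong instruments is one case of a projection onto a chain of ridge arcs. A second contribution is a uniform Gaussian approximation with an error bound, which extends to $K$-fold cross-validation. A third is the exact number of moments: choosing the penalty on a test sample adds $m$ to the threshold for 2SLS.

Two questions about cross-validation remain open. With a weakly identified direction, Theorem 2 approximates its distribution, but I have not proved that $F$ has a unique minimizer, so Theorem 1 is not claimed in that case. The moments of the cross-validated estimator are also not determined here.

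\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Andrews, D. W. K. (2002). Generalized method of moments estimation when a parameter is on a boundary. \emph{Journal of Business \& Economic Statistics} 20, 530--544.
\item Andrews, D. W. K. and Guggenberger, P. (2017). Asymptotic size of Kleibergen's LM and conditional LR tests for moment condition models. \emph{Econometric Theory} 33, 1046--1080.
\item Antoine, B. and Renault, E. (2009). Efficient GMM with nearly-weak instruments. \emph{Econometrics Journal} 12, S135--S171.
\item Bennett, J., Carbery, A., Christ, M. and Tao, T. (2008). The Brascamp--Lieb inequalities: finiteness, structure and extremals. \emph{Geometric and Functional Analysis} 17, 1343--1415.
\item Bhattacharya, R. N. and Ranga Rao, R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.
\item Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
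\item Choudhury, M. and Das, D. (2025). Asymptotic theory of $K$-fold cross-validation in Lasso and the validity of bootstrap. arXiv:2507.12457.
\item Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. \emph{Annals of Statistics} 48, 584--606.
\item D{\ae}hlen, I., Hjort, N. L. and Hob{\ae}k Haff, I. (2026). The asymptotic effect of tuning parameters. arXiv:2603.27679.
\item Hirano, K. and Wright, J. H. (2017). Forecasting with model uncertainty: representations and risk reduction. \emph{Econometrica} 85, 617--643.
\item Kinal, T. W. (1980). The existence of moments of $k$-class estimators. \emph{Econometrica} 48, 241--249.
\item Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. \emph{Annals of Statistics} 28, 1356--1378.
\item Livshyts, G., Paouris, G. and Pivovarov, P. (2016). On sharp bounds for marginal densities of product measures. \emph{Israel Journal of Mathematics} 216, 877--889.
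\item Montiel Olea, J. L., Strong, R., Velez, A., Xu, Z. and Yu, H. (2026). A simple approximation to the distribution of the ridge regression estimator. arXiv:2608.02539.
\item Rajkumar, K. (2019). Ridge regularization for mean squared error reduction in regression with weak instruments. arXiv:1904.08580.
\item Sengupta, N. and Sowell, F. (2019). The ridge path estimator for linear instrumental variables. arXiv:1908.09237.
\item Sengupta, N. and Sowell, F. (2020). On the asymptotic distribution of ridge regression estimators using training and test samples. \emph{Econometrics} 8(4), 39.
\item Sowell, F. and Sengupta, N. (2021). Inference for the linear IV model ridge estimator using training and test samples. \emph{Stats} 4, 725--744.
\item Staiger, D. and Stock, J. H. (1997). Instrumental variables regression with weak instruments. \emph{Econometrica} 65, 557--586.
\item Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. \emph{Pacific Journal of Mathematics} 159, 177--184.
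\end{list}}

\appendix
\bigskip
\begin{center}{\Large\bf APPENDIX}\end{center}

\section{Published Results Used in the Proofs}

\noindent{\bf Quantifier elimination} (Tarski--Seidenberg; see Bochnak, Coste and Roy, 1998). Every first order formula over the ordered field of real numbers is equivalent to a Boolean combination of finitely many polynomial inequalities in its free variables.

\medskip\noindent{\bf Tube volumes} (Wongkew, 1993). Let $\mathcal V\subset\mathbb R^d$ be a real algebraic set of codimension at least $c$, defined by polynomials of bounded degree. For any ball $\mathcal B$ of radius $R$ and any $\epsilon>0$,
\begin{equation}\label{tube}
{\rm vol}\{x\in\mathcal B:\dist(x,\mathcal V)\le\epsilon\}\le C\epsilon^cR^{d-c},
\end{equation}
where $C$ depends only on $d$ and the degree. For $\epsilon\le R$ this is Wongkew's bound for the doubled ball, and for $\epsilon>R$ it is trivial. Now let $W$ be centered normal, with covariance eigenvalues bounded away from zero and infinity, and let $\mathcal V$ be the zero set of a nonzero polynomial of bounded degree. Summing (\ref{tube}) against the density over the shells $R-1\le|W|<R$ gives
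\begin{equation}\label{gtube}
\Pr\{\dist(W,\mathcal V)\le\epsilon(1+|W|)^2\}\le C\epsilon .
\end{equation}

\medskip\noindent{\bf Normal approximation} (Bhattacharya and Ranga Rao, 1976, Section 13). Let $\chi_i\in\mathbb R^d$ be independent and centered, with $\sum_i\Var\chi_i=I_d$ and $\lambda=\sum_iE|\chi_i|^3$. Let $\Phi$ be the standard normal law. For every Borel set $\mathcal A$,
\begin{equation}\label{BR}
\Big|\Pr\Big(\sum_i\chi_i\in\mathcal A\Big)-\Phi(\mathcal A)\Big|\le C_d\lambda+C_d\sup_y\Phi\{x:\dist(x+y,\partial\mathcal A)\le C_d\lambda\}.
\end{equation}
If $\mathcal A$ has bounded complexity, $\partial\mathcal A$ lies in the zero set of the product of its nonzero defining polynomials. Translation preserves degree, so by (\ref{gtube}) the right side of (\ref{BR}) is then at most $C\lambda$.

\medskip\noindent{\bf Geometric Brascamp--Lieb inequality} (due to Ball and Barthe; see Bennett et al., 2008). Let $L_i$ be linear maps between Euclidean spaces with $L_iL_i'=I$ and $\sum_ic_iL_i'L_i=I$, where $c_i>0$. For nonnegative integrable $F_i$,
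\begin{equation}\label{BL}
\int\prod_iF_i(L_ix)^{c_i}\,dx\le\prod_i\Big(\int F_i\Big)^{c_i}.
\end{equation}

\section{Proof of Lemma 1}

\noindent{\bf Continuity of the path.} We first show that the map (\ref{path}) is continuous from $[0,\infty]^k\times[-1,1]^k\times\{M\succ0\}\times\mathbb R^k$ to the one-point compactification $\mathbb R^k\cup\{\infty\}$. The matrix $HM+I-H$ has the same eigenvalues as $H^{1/2}MH^{1/2}+I-H$, which is positive definite for $0\preceq H\preceq I$. So it is invertible. The pair $(H_l,v_l)$ is continuous in $(t_l,\nu_l)$ except at $(\infty,\pm1)$. As $(t_l,\nu_l)\to(\infty,\pm1)$,
\[
|v_l|=\frac{|\nu_l|}{1/t_l+1-|\nu_l|}\to\infty,
\]
and the identity $v=(HM+I-H)h-Hg$ forces $|h|\to\infty$.

\medskip\noindent{\bf Part 1.} Taking $a=cs_l$ shows that $c\rho_l$ is a limit of points of $\T_n$. The set of such limits is closed, so it contains $\bar\T$. Conversely, let $(a_n/s_1,\dots,a_n/s_k)\to t$ along a subsequence. If $0<t_l<\infty$ for some $l$, then $t=t_l\rho_l$. Otherwise every coordinate is $0$ or $\infty$. If some are $0$, choose among them an index $l$ with $s_l$ of smallest order; then $t=\lim_{c\to0}c\rho_l$. If none is $0$, choose $l$ with $s_l$ of largest order; then $t=\lim_{c\to\infty}c\rho_l$. So $t\in\bar\T$, and compactness gives Hausdorff convergence. Each $\T_n$ contains $0$ and is totally ordered, and both properties pass to the limit.

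\medskip\noindent{\bf Part 2.} Take polar decompositions $G=U(G'G)^{1/2}$ and $\Delta=O(\Delta'\Delta)^{1/2}$, with $U'U=O'O=I_k$. At $V=UO'$,
\[
G+V\Delta=U\{(G'G)^{1/2}+(\Delta'\Delta)^{1/2}\},
\]
which has rank $k$ because $G'G+\Delta'\Delta=I_k$. So $\det\{(G+V\Delta)'(G+V\Delta)\}$ is a nonzero polynomial in $V$. Since $V_J^*$ has a density, the claim follows.

It also follows that $F$, set to $+\infty$ on $\bar\T\setminus\T$, is almost surely a continuous map from the compact set $\bar\T$ to $[0,\infty]$. It is finite at $0$, so it has a minimizer in $\T$.

\medskip\noindent{\bf Part 3.} We first show that $h_1$ is almost surely one-to-one on $\T$. Write $M=G_1'G_1$ and $g=G_1'e_1^*$. For $t\in\T$ let $f=h_1(t)$, $r=g-Mf$ and $\phi_l=(1-|\nu_l|)f_l-\nu_l$. Equation (\ref{path}) says that
\[
r_l=t_l\phi_l\ \text{ if }t_l<\infty,\qquad \phi_l=0\ \text{ if }t_l=\infty .
\]
Suppose that also $f=h_1(t')$ with $t'\ne t$. Where $t_l\ne t_l'$, these equations give both $r_l=0$ and $\phi_l=0$. Where $t_l=t_l'$, the common value is $0$ or $\infty$ by part 1, so $r_l=0$ or $\phi_l=0$. The equation $\phi_l=0$ requires $|\nu_l|<1$ and then fixes $f_l$.

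Hence at least $k+1$ of the $2k$ coordinates of $(f,r)$ take values prescribed by $\nu$. So $g=Mf+r$ lies in one of finitely many affine subspaces of dimension at most $k-1$, determined by $M$ and $\nu$. Given $V_1^*$, the vector $g$ is nondegenerate normal, so this event has probability zero.

Now condition on $(e_1^*,V_1^*,V_2^*)$. The vector $\xi=(G_2'G_2)^{-1}G_2'e_2^*$ has a positive density, and
\[
F(t)=|G_2(\xi-h_1(t))|^2+\text{a term free of }t .
\]
The function $\psi(\xi)=\min_{t\in\T}|G_2(\xi-h_1(t))|^2$ is locally Lipschitz, hence differentiable almost everywhere. At a point of differentiability every minimizer $t$ satisfies $\nabla\psi(\xi)=2G_2'G_2(\xi-h_1(t))$. This determines $h_1(t)$, and therefore $t$.

Finally, fix $t\in\T$ and let $\xi\to h_1(t)$. Any nearest point of the curve then tends to $h_1(t)$. By compactness of $\bar\T$, continuity and injectivity, the minimizers tend to $t$. Since $\xi$ has a positive density, every neighborhood of $t$ has positive probability.

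\medskip\noindent{\bf Part 4.} Here $G_J=G$ and $G'G=I_k$. In this part let $\xi_j=G'e_j^*$. These vectors are iid and nondegenerate normal, with average $\bar\xi$, and
\[
h_{-j}(t)=H\{\bar\xi-(\xi_j-\bar\xi)/(K-1)\}+v .
\]
Expanding the squares, the cross terms cancel. Up to a term free of $t$,
\begin{equation}\label{cv}
\frac{F(t)}K=|(I-H)\bar\xi-v|^2+\sum_l\Big(1+\frac{H_l}{K-1}\Big)^2S_l,\qquad S_l=\frac1K\sum_j(\xi_{jl}-\bar\xi_l)^2 .
\end{equation}
Almost surely every $S_l>0$. Put $\lambda=\sum_lS_l$. Condition on $\bar\xi$ and on the direction of the vector $(\xi_j-\bar\xi)_{j\le K}$. Then the ratios $S_l/\lambda$ are fixed and $\lambda$ has a density.

The minimum of (\ref{cv}) over $\T$ is concave in $\lambda$, and each minimizer gives the supergradient $\sum_l\{1+H_l/(K-1)\}^2S_l/\lambda$. A concave function is differentiable outside a countable set. So almost surely all minimizers give the same value of this sum. Since $\T$ is totally ordered and each $H_l$ is nonincreasing in $t_l$, all minimizers have the same $H$.

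Suppose $t\ne t'$ are minimizers. Having the same $H$, they agree outside $\mathcal E=\{l:|\nu_l|=1\}$. Choose $l\in\mathcal E$ with $s_l$ of smallest order. For $l'\in\mathcal E$ the number $\rho_{ll'}$ is finite, and every point of $\T$ satisfies $t_{l'}=t_l\rho_{ll'}$ and $v_{l'}=\nu_{l'}t_{l'}$. Hence $t_l\ne t_l'$ and $v(t)\ne v(t')$. By total ordering, the point $t''=\frac12(t_l+t_l')\rho_l$ lies between $t$ and $t'$. So it belongs to $\T$, has the same $H$, and has $v(t'')=\frac12\{v(t)+v(t')\}$. Strict convexity of (\ref{cv}) in $v$ gives $F(t'')<F(t)$, a contradiction. \QEDA

\section{Proof of Theorem 1}

By the law of large numbers and the central limit theorem, $(R_j,e_j,V_j)\to_d(I_m,e_j^*,V_j^*)$ jointly over the folds. By (\ref{Q}) the estimates are functions of these variables, so Skorokhod's representation lets us assume almost sure convergence. Fix an outcome at which the convergence and the conclusions of Lemma 1 hold. Then
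\[
\hat G_J=R_JG_n+V_JD^{-1}\to G_J,\qquad \hat M_J\to G_J'G_J\succ0,\qquad \hat g_J\to G_J'e_J^* .
\]
Let $F_n$ be $n$ times the sample tuning criterion, viewed as a function on $\T_n$. By continuity of (\ref{path}) and the full rank of each $G_j$, we have $F_n(t_n)\to F(t)$ in $[0,\infty]$ whenever $t_n\in\T_n$ and $t_n\to t$. The same holds along subsequences.

Let $\bar t$ be a cluster point of $\hat t_n=(n\hat\alpha/s_1,\dots,n\hat\alpha/s_k)$. By part 1 of Lemma 1, $\bar t\in\bar\T$ and there are $t_n\in\T_n$ with $t_n\to t^\infty$. Passing to the limit in $F_n(\hat t_n)\le F_n(t_n)$ gives $F(\bar t)\le F(t^\infty)<\infty$. So $\bar t\in\T$, and uniqueness gives $\bar t=t^\infty$. Hence $\hat t_n\to t^\infty$. Continuity of (\ref{path}) now gives $D(\hat\beta-\beta_0)\to h^\infty$. \QEDA

\section{Proof of Theorem 2}

Stack the vectors ${\rm vec}(e_j,V_j)$ into $W$. Stack their normal counterparts into $W^*\sim N(0,\Omega^*)$, and note that $\Omega^*\succeq I/B$.

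\medskip\noindent{\bf The event has bounded complexity.} Treat $W$, the $R_j$, the fold sizes, $\Pi$, $\beta_0$, $\beta^p$ and the coefficients describing $S$ as real variables. The Moore--Penrose inverse is defined by polynomial equations. The statements that $\beta$ is the point of a path at $\alpha$, and that $\alpha$ is the smallest minimizer of the tuning criterion, are first order formulas, with separate clauses for $\alpha=0$ and $\alpha=\infty$. So the statement $(\hat\beta,\hat\alpha)\in S$ is one of finitely many first order formulas determined by $m$, $k$, $K$ and $L$.

Eliminate the quantifiers and then fix every variable except $W$. The event becomes $\{W\in\mathcal A\}$, where the complexity of $\mathcal A$ is bounded independently of $n$, $Z$, $S$ and the parameters. The event $\{(\beta^*,\alpha^*)\in S\}$ is $\{W^*\in\mathcal A\}$ for the same set $\mathcal A$.

\medskip\noindent{\bf Normal approximation.} Write $W=\sum_i\chi_i$, where $\chi_i$ has $(\sqrt n/n_j)w_i$ in the block of its fold $j$ and zeros elsewhere. Given $Z$, the $\chi_i$ are independent and centered. Let $\tilde\chi_i=\chi_i1\{|w_i|\le\sqrt n\}$, and let $\tilde m$ and $\tilde\Omega$ be the conditional mean and covariance of $\sum_i\tilde\chi_i$. Put
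\[
\eta=\sum_i\Pr(|w_i|>\sqrt n\mid Z)+|\tilde m|+\sum_iE[|\tilde\chi_i|^3\mid Z]+\|\tilde\Omega-\Omega^*\| .
\]
This does not involve $\Gamma$, $\beta_0$ or $\beta^p$. The ratios $n/n_j$ are bounded and $\tilde m=-\sum_iE[\chi_i-\tilde\chi_i\mid Z]$. So the first three terms have expectation at most $C\ell_n$. For the fourth,
\[
\|\Var(\chi_i\mid Z)-\Var(\tilde\chi_i\mid Z)\|\le2E[|\chi_i|^21\{|w_i|>\sqrt n\}\mid Z],
\]
and Assumption 2 with $n/n_j=1/\tau_j+O(1/n)$ gives $E\|\sum_i\Var(\chi_i\mid Z)-\Omega^*\|\le Cn^{-1/2}$. Hence $E\eta\le C\ell_n$.

Suppose $\eta\le1/(2B)$, so that $\tilde\Omega\succeq I/(2B)$. Truncation changes the conditional probability of $\mathcal A$ by at most $\eta$. Affine maps preserve complexity, so (\ref{BR}) replaces $\sum_i\tilde\chi_i$ by $N(\tilde m,\tilde\Omega)$ at cost $C\eta$. By Pinsker's inequality, $N(\tilde m,\tilde\Omega)$ and $N(0,\Omega^*)$ are within $C\eta$ in total variation. If $\eta>1/(2B)$, the bound $C\eta$ is trivial. Take $\eta_n(Z)=C\eta$. \QEDA

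\section{Proof of Theorem 3 and Corollary 1}

\noindent{\bf The bound.} We may assume $\gamma_n\le1/2$. Then $G_n'G_n=I_k-\diag(d_l^{-2})\succeq\frac34I_k$. By Theorem 2 it suffices to treat $(\beta^*,\alpha^*)$, so $\hat M_j$ and $\hat g_j$ are now computed from $W^*$. Condition on $Z$ and put
\[
\epsilon=\gamma_n+\|R_1-I\|+\|R_2-I\|,\qquad N=1+|W^*| .
\]
By Assumption 1, $E\epsilon\le\gamma_n+Cn^{-1/2}$. Work on the event $N\epsilon\le c_0$, for a small constant $c_0$. By Markov's inequality its complement has conditional probability at most $C\epsilon$. Since $\|D^{-1}\|\le\epsilon$,
\[
\hat M_j=I_k+O(N\epsilon),\qquad \hat g_j=\xi_j+O(N^2\epsilon).
\]
Put $a=n|p|\alpha$ and $\Lambda=\diag(d_l^{-2})/|p|$, so that $\|\Lambda\|\le\epsilon$ and $\Lambda\mu=\bar p$. The training path $h(a)$ solves
\begin{equation}\label{foc}
\hat M_1h-\hat g_1=a(\bar p-\Lambda h).
\end{equation}

Let $(\hat h,\hat a)$ be the selected point. In the metric $\hat M_2$, the vector $\hat h$ is at least as close to $\hat M_2^{-1}\hat g_2$ as $h(0)=\hat M_1^{-1}\hat g_1$ is. So $|\hat h|\le CN$, and $|\Lambda\hat h|\le1/2$ if $c_0$ is small. This excludes $\hat a=\infty$, where $\Lambda h=\bar p$. Equation (\ref{foc}) now gives $\hat a\le CN$ and
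\[
\hat h=\xi_1+\hat a\bar p+O(N^2\epsilon),\qquad
\frac{dh}{da}(\hat a)=(\hat M_1+\hat a\Lambda)^{-1}(\bar p-\Lambda\hat h)=\bar p+O(N\epsilon).
\]
Half the derivative of the test criterion $nQ_2$ at $\hat a$ is therefore
\[
\frac{dh}{da}(\hat a)'(\hat M_2\hat h-\hat g_2)=\hat a-\tilde\zeta,\qquad\text{where }\tilde\zeta=\zeta+O(N^2\epsilon).
\]
It is zero if $\hat a>0$ and nonnegative if $\hat a=0$. In both cases $\hat a=\tilde\zeta_+$. With $\Psi(\xi,\zeta)=(\xi+\zeta_+\bar p,\zeta_+)$, we have shown that
\[
(\hat h,\hat a)=\Psi(\tilde\xi,\tilde\zeta),\qquad |(\tilde\xi,\tilde\zeta)-(\xi_1,\zeta)|\le CN^2\epsilon .
\]

The set $\Psi^{-1}(S)$ has bounded complexity. The two events being compared can differ only if $(\xi_1,\zeta)$ is within $CN^2\epsilon$ of its boundary. The linear map $W^*\mapsto(\xi_1,\zeta)$ is onto $\mathbb R^{k+1}$ and has a right inverse of bounded norm. So $W^*$ must then be within $CN^2\epsilon$ of the zero set of a nonzero polynomial of bounded degree. By (\ref{gtube}) this has probability at most $C\epsilon$. Taking expectations over $Z$ proves the bound. The statement about $\hat\alpha=0$ follows from $\Pr(\zeta\le0)=1/2$.

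\medskip\noindent{\bf Optimality.} Let $m=k=1$, $z_i=1$, $\Gamma=2$ and $b=1$, and let $\varepsilon_i$ and $u_i$ be independent random signs. Then $\ell_n+\gamma_n=O(n^{-1/2})$. Suppose the training errors $\varepsilon_i$ sum to zero and the test errors have a nonpositive sum. Then the path is $[\beta_0,\beta_0+1]$ and the test sample's IV estimate is at most $\beta_0$, so $\hat\beta=\beta_0$. When $n_1$ is even, this event has probability of order $n^{-1/2}$. But $\beta^*$ almost surely equals $\beta^p$ or one of two continuously distributed IV estimates, and $\xi_1+\zeta_+=\max(\xi_1,\xi_2)$. So both approximating laws give the corresponding point probability zero.

\medskip\noindent{\bf Corollary 1.} Since $d_*\to\infty$, we have $\Delta=0$. Since $1/s_l=d_l^{-2}+|p_l|$ and $d_*^2|p|\to\infty$, an index $l$ with $s_l$ of smallest order has $1/s_l$, $|p_l|$ and $|p|$ all of the same order. For this index $|\mu_l|=d_l^2|p_l|\to\infty$, so $|\nu_l|=1$ and $t_l<\infty$ on $\T$. Every point of $\T$ is therefore a limit along which $n\alpha|p|$ is bounded. Along it $n\alpha/d_*^2\to0$, so $H=I_k$ on $\T$. Then (\ref{cv}) is $|v|^2$ plus a term free of $t$, and its unique minimizer is $t^\infty=0$. Theorem 1 gives $n|p|\hat\alpha\to_p0$ and $h^\infty=\bar\xi\sim N(0,G'\Omega_\varepsilon G)$. \QEDA

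\section{Proof of Theorem 4}

For parts 1 and 2, condition on $Z$ with $\kappa<\infty$. Put $(\tilde e_j,\tilde V_j)=R_j^{-1/2}(e_j,V_j)$ and $A_j=R_j^{1/2}\Pi+\tilde V_j$. With $\theta=\beta-\beta_0$ we have $nQ_j=|\tilde e_j-A_j\theta|^2$. Let $A$ be the $2m\times k$ matrix that stacks $A_1$ on $A_2$, and let $\varsigma$ be its smallest singular value. Put $N=1+\sum_j(|\tilde e_j|+\|\tilde V_j\|)$.

\medskip\noindent{\bf Step 1: a deterministic bound.} We claim that
\begin{equation}\label{det}
|D(\hat\beta-\beta_0)|\le28\,\kappa^{3/2}(1+|b|)N^3(1+1/\varsigma).
\end{equation}
Put $T=N+|b|$ and $\hat\theta=\hat\beta-\beta_0$. Let $\theta^\circ$ be the point of the training path at $n\alpha=1$. Comparing it with $\theta=0$ gives
\[
|\tilde e_1-A_1\theta^\circ|^2+|\theta^\circ-b|^2\le|\tilde e_1|^2+|b|^2\le T^2,
\]
so $|A_1\theta^\circ|\le2T$ and $|\theta^\circ|\le2T$. For all $\theta$ and $j$,
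\begin{equation}\label{comp}
|\Pi\theta|\le\sqrt\kappa(|A_j\theta|+N|\theta|),\qquad |A_j\theta|\le\sqrt\kappa|\Pi\theta|+N|\theta| .
\end{equation}
Hence $|A_2\theta^\circ|\le6\kappa NT$. The test criterion is no larger at $\hat\theta$ than at $\theta^\circ$, so $|A_2\hat\theta|\le8\kappa NT$.

Along a ridge path the training criterion is nondecreasing in $\alpha$ and the distance to the prior is nonincreasing. If $n\hat\alpha\ge1$, this gives $|\hat\theta|\le2T$. If $n\hat\alpha\le1$, it gives $|A_1\hat\theta|\le2T$, and so $|A\hat\theta|\le10\kappa NT$. In both cases $|\hat\theta|\le10\kappa NT(1+1/\varsigma)$. Now (\ref{det}) follows from $|D\hat\theta|\le|\hat\theta|+|\Pi\hat\theta|$, the first inequality in (\ref{comp}) with $j=2$, and $T\le N(1+|b|)$.

\medskip\noindent{\bf Step 2: moments and density of the noise.} Let $U=Z_j(Z_j'Z_j)^{-1/2}$, which has orthonormal columns, and let $U_i'$ be its rows. Then
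\[
(\tilde e_j,\tilde V_j)=\sqrt{n/n_j}\,\sum_iU_i(\varepsilon_i,u_i'),\qquad \sum_i|U_i|^2=m .
\]
The Marcinkiewicz--Zygmund and Minkowski inequalities and Assumption 4 give $E[N^r\mid Z]\le C_r$ for every $r$.

The density is bounded by the argument of Livshyts, Paouris and Pivovarov (2016), applied to vectors. Complete $U$ to an orthogonal matrix $(U,O)$. Let $O_i'$ be the rows of $O$ and $c_i=|O_i|^2$, so that $\sum_i(1-c_i)=m$. If $f_i$ is the conditional density of $u_i$, the density of $\sum_iU_iu_i'$ at a matrix $V$ is
\[
\int\prod_if_i(\Theta'O_i+V'U_i)\,d\Theta,\qquad \Theta\in\mathbb R^{(n_j-m)\times k}.
\]
Bound the factors with $c_i=0$ by $B$. For the others apply (\ref{BL}) with $L_i\Theta=\Theta'O_i/\sqrt{c_i}$ and $F_i(x)=f_i(\sqrt{c_i}\,x+V'U_i)^{1/c_i}$. Since $c^{-c}\le e^{1-c}$,
\[
\Big(\int F_i\Big)^{c_i}\le c_i^{-kc_i/2}B^{1-c_i}\le(e^{k/2}B)^{1-c_i}.
\]
So the density is at most $(e^{k/2}B)^m$. The folds are independent and $n/n_j\ge1$, so $(\tilde V_1,\tilde V_2)$ has a density bounded by $C$.

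\medskip\noindent{\bf Step 3: parts 1 and 3.} The number $\varsigma$ is the Frobenius distance from $A$ to the $2m\times k$ matrices of rank below $k$. These form an algebraic set of codimension $q$, defined by minors of degree $k$. On $\{N\le R\}$ the matrix $A$ lies in a ball of radius $CR$ whose center is fixed given $Z$. By (\ref{tube}) and Step 2, for all $R\ge1$ and $s>0$,
\[
\Pr(\varsigma\le\epsilon\mid Z)\le C\epsilon^qR^{2mk}+C_sR^{-s}.
\]
Take $R$ to be a small negative power of $\epsilon$ and $s$ large. This gives $E[\varsigma^{-r}\mid Z]\le C_r$ for every $r<q$. H\"older's inequality applied to (\ref{det}) proves part 1.

Part 1 with an exponent between $r$ and $q$ gives uniform integrability in both cases of part 3. Since $\Pr(\kappa\le2)\to1$, Theorem 1 gives convergence of the moments. For normal instruments, the diagonal entries of $R_j$ and $R_j^{-1}$ have the laws $\chi^2_{n_j}/n_j$ and $n_j/\chi^2_{n_j-m+1}$. So each moment of $\kappa$ is bounded for large $n$.

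\medskip\noindent{\bf Step 4: part 2.} Put $\tilde y_j=\tilde e_j-A_jb$, so that $nQ_j=|\tilde y_j-A_j(\beta-\beta^p)|^2$. The array $(A_1,\tilde y_1,A_2,\tilde y_2)$ is a surjective affine image of the errors. Its density is therefore bounded away from zero on compact sets. It suffices to find, for each $\lambda\in(0,1]$, a subset of a fixed compact set that has volume at least $c_1\lambda^q$ and on which $|\hat\beta-\beta^p|\ge1/(2\lambda)$.

Let $E_0$ be the first $k-1$ columns of $I_m$, and let $\iota$ be its $k$th column. Fix a small $\epsilon>0$ and consider the arrays with $|\tilde y_j-\iota|\le\epsilon$ and
\[
A_j=\big(E_j,\ E_j\gamma+\lambda(\iota+\omega_j)\big),\qquad \|E_j-E_0\|\le\epsilon,\qquad \gamma\in\mathbb R^{k-1},\quad|\gamma|\le1 .
\]
Here $\gamma$ is common to both samples. The stacked vector $(\omega_1',\omega_2')'$ has norm at most $\epsilon$ and is orthogonal to the columns of $(E_1',E_2')'$. It ranges over a ball of dimension $2m-(k-1)=q$. By Fubini's theorem the set has volume at least $c_1\lambda^q$ for some $c_1>0$.

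Write $\bar A_j=(E_j,\iota+\omega_j)$ and $f=\beta-\beta^p$. Make the invertible change of variables
\[
\phi=(f_1+\gamma_1f_k,\dots,f_{k-1}+\gamma_{k-1}f_k,\ \lambda f_k)',
\]
so that $A_jf=\bar A_j\phi$. Each $\bar A_j$ is within $2\epsilon$ of $(E_0,\iota)$, which has orthonormal columns. At $\alpha=0$ we have $\phi=\bar A_1^+\tilde y_1$, so the test residual has norm at most $C\epsilon$. The selected point $\hat\phi$ then satisfies $|\tilde y_2-\bar A_2\hat\phi|\le C\epsilon$. For $\epsilon$ small, independently of $\lambda$, this forces $\hat\phi_k\ge1/2$. Hence $\hat\beta_k-\beta^p_k\ge1/(2\lambda)$. \QEDA

\end{document}
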